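# Worst-case bounds on max-product fixed points from belief gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the quality guarantees of Vinyals, Cerquides, Farinelli and Rodríguez-Aguilar for max-product fixed points in Markov Random Fields (MRFs). The proof applies one inequality twice: to the optimal assignment, and to a change of a single variable. It needs neither the single loops and trees theorem nor any family of covering regions. We recover the bounds for arbitrary MRFs and for grids, and we improve those for bipartite graphs and variable-disjoint cycles. We also show that the argument loses nothing: it yields the exact worst-case quality on every graph.

## 1 Introduction

Max-product belief propagation is a widely used method for approximating the maximum a posteriori (MAP) assignment of an MRF. On graphs with cycles its fixed points can be suboptimal. Vinyals et al. [1] proved that, when the log-potentials are non-negative, a fixed point nevertheless attains a fraction of the optimum that depends only on the graph. For example, this fraction is at least $1/(|V|-2)$ on any graph, at least $1/3$ on grids, and at least $90\%$ when the cycles are variable-disjoint and have length 20 or more.

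Their proof has three components:

1. The theorem of Weiss and Freeman [2], proved by unwrapping the MRF into a computation tree, that a fixed point is optimal in its *single loops and trees* (SLT) neighbourhood.
2. A bound for assignments that are optimal on a family of vertex sets, which extends [3] and is developed further in [4].
3. For each structure, the design of a family of SLT sets and a count of how it covers the edges.

Reparameterization [5, 6] offers another route to local optimality results such as the first component, but this leaves the other two in place. We know of no earlier proof of the guarantees that avoids them.

In this paper we dispense with all three. SLT-optimality records only that certain changes to the assignment do not gain. We record instead *how much* is lost by changing one variable, using the drop in its belief, which we call its *gap*. The gaps bound the distance to the optimum, and each gap is at most the value that the fixed point collects at that variable. The guarantees follow by adding up.

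Several ingredients are borrowed. The reparameterization and its consistency at a fixed point are standard; see Wainwright et al. [5], who use them for error bounds computed after running the algorithm, and also [6, 7]. The level-set step in proposition 3 is the one Charikar [8] uses for densest subgraphs. Summing single-variable inequalities is customary in the analysis of local search. Our contribution is to observe that these suffice. Everything we use is proved below.

## 2 Overview

### 2.1 Max-sum fixed points in pairwise MRFs

Let $G=\langle V,E\rangle$ be a finite simple graph whose vertices are variables with finite domains. We write $N(i)$ for the neighbours of $i$, and $E(S)$ for the edges with both ends in $S\subseteq V$. The value of an assignment $y$ is

$$\theta(y)=\sum_{i\in V}\theta_i(y_i)+\sum_{ij\in E}\theta_{ij}(y_i,y_j),$$

where $\theta_{ij}(s,t)=\theta_{ji}(t,s)$. As in [1], all potentials are non-negative. A MAP assignment $x^*$ is a maximiser of $\theta$. We do not need it to be unique.

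Max-sum is max-product in the logarithmic domain. Real-valued messages $\mu_{ij}$ form a *fixed point* if, for some constants $\alpha_{ij}$ and both directions of every edge,

$$\mu_{ij}(t)=\alpha_{ij}+\max_s\big[\theta_{ij}(s,t)+b_i(s)-\mu_{ji}(s)\big],\qquad b_i(s)=\theta_i(s)+\sum_{k\in N(i)}\mu_{ki}(s). \tag{1}$$

Throughout the paper, $x$ denotes the *fixed-point assignment* $x_i=\arg\max_s b_i(s)$, written $x^{MS}$ in [1]. This definition, here as in [1, 2], presupposes that each belief $b_i$ has a single maximiser.¹

### 2.2 Bounds obtained from region optimality

Let $\mathcal C$ be a family of vertex sets such that $x$ cannot be improved by changing variables inside any one of them. Suppose that the scope of each potential lies inside at least $cc_*$ of the sets and is disjoint from at least $nc_*$ of them. Copying $x^*$ onto each set in turn and summing gives

$$|\mathcal C|\,\theta(x)\ge cc_*\,\theta(x^*)+nc_*\,\theta(x).$$

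This is the counting tool of [1, Proposition 1], which we will not use. Combining it with [2] and five families of sets, Vinyals et al. obtain their main results: the guarantees $\theta(x)\ge q\cdot\theta(x^*)$ in the middle column below.

| Structure | $q$ in [1] | $q$ proved here |
|---|---|---|
| Any graph on $N\ge3$ vertices | $\frac1{N-2}$ | $\frac1{N-2}$ |
| $n$-$m$ bipartite, $m\ge n\ge2$ | $\frac1n$ if $m\ge n+3$, otherwise $\frac2{n+m-2}$ | $\frac{m}{n(m-1)}$ |
| $n\times n$ grid | $\frac n{3n-4}$ for even $n$ | $\frac n{3n-4}$ for all $n\ge2$ |
| At most $d$ cycles, variable-disjoint, each of length at least $l$ | $1-\frac{2(d-1)}{dl}$ | $\big(1+\frac{2(d-1)}{dl}\big)^{-1}$ |

## 3 Bounding the error by belief gaps

In this section we prove the two facts on which all the guarantees rest. Define the *gap* of value $s$ at variable $i$ by

$$g_i(s)=b_i(x_i)-b_i(s).$$

It is non-negative and vanishes only at $s=x_i$.

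**Proposition 1.** *For every assignment $y$,*

$$\theta(y)-\theta(x)\le\sum_{ij\in E}\min\{g_i(y_i),g_j(y_j)\}-\sum_{i\in V}g_i(y_i). \tag{2}$$

*Proof.* Put $\phi_{ij}(s,t)=\theta_{ij}(s,t)-\mu_{ji}(s)-\mu_{ij}(t)$. Since the messages cancel,

$$\theta(y)=\sum_{i\in V}b_i(y_i)+\sum_{ij\in E}\phi_{ij}(y_i,y_j).$$

So it suffices to show, for each edge, that

$$\phi_{ij}(s,t)-\phi_{ij}(x_i,x_j)\le\min\{g_i(s),g_j(t)\}. \tag{3}$$

Equation 1, in the two directions of the edge, says that there are constants $c,c'$ with

$$\max_s\,[\phi_{ij}(s,t)-g_i(s)]=c\ \text{ for all }t,\qquad \max_t\,[\phi_{ij}(s,t)-g_j(t)]=c'\ \text{ for all }s. \tag{4}$$

Consider the maximum of $\phi_{ij}(s,t)-g_i(s)-g_j(t)$. Maximising over $s$ first leaves $c-g_j(t)$, so the maximum equals $c$ and forces $t=x_j$. Symmetrically, it equals $c'$ and forces $s=x_i$. Hence $c=c'=\phi_{ij}(x_i,x_j)$, and equation 4 gives equation 3. □

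From now on let $u_i=g_i(x_i^*)\ge0$. Taking $y=x^*$ in equation 2 gives

$$\theta(x^*)-\theta(x)\le F(u):=\sum_{ij\in E}\min\{u_i,u_j\}-\sum_{i\in V}u_i. \tag{5}$$

A second application of equation 2 bounds the gaps themselves.

**Proposition 2.** *For every variable $i$,*

$$u_i\le\theta_i(x_i)+\sum_{j\in N(i)}\theta_{ij}(x_i,x_j). \tag{6}$$

*Consequently $\sum_{i\in V}u_i\le2\,\theta(x)$, and $\sum_{i\in B}u_i\le\theta(x)$ for every independent set $B$.*

*Proof.* Obtain $y$ from $x$ by setting variable $i$ to $x_i^*$. Every minimum in equation 2 is then zero, so $u_i\le\theta(x)-\theta(y)$. Only the potentials involving $i$ have changed, and their new values are non-negative. This proves equation 6. Summing it over $V$ counts each potential at most twice, and summing it over $B$ counts each at most once. □

## 4 Quality guarantees from belief gaps

It remains to compare $F(u)$ with a sum of gaps, which is a question about the graph alone. Sections 4.1 and 4.2 do this and complete the proof of the guarantees. Section 4.3 shows that they cannot be improved.

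### 4.1 A bound based on density

**Proposition 3.** *If $\rho\ge1$ and $|E(S)|\le\rho|S|$ for every $S\subseteq V$, then*

$$\theta(x)\ge\frac1{2\rho-1}\,\theta(x^*). \tag{7}$$

*Proof.* Let $S_\tau=\{i: u_i>\tau\}$. An edge $ij$ lies in $E(S_\tau)$ exactly when $\tau<\min\{u_i,u_j\}$. By equation 5 and proposition 2,

$$\theta(x^*)-\theta(x)\le\int_0^\infty\big(|E(S_\tau)|-|S_\tau|\big)\,d\tau\le(\rho-1)\sum_{i\in V}u_i\le2(\rho-1)\,\theta(x).\qquad\square$$

**Corollary 4.** *In any MRF with $|V|\ge3$, we have $\theta(x)\ge\frac1{|V|-2}\,\theta(x^*)$.*

*Proof.* Since $|E(S)|\le|S|(|S|-1)/2$, we can take $\rho=(|V|-1)/2$. □

This is [1, Proposition 4 and Corollary 5].

### 4.2 Bounds for specific MRF structures

#### 4.2.1 Bipartite graphs

**Proposition 5.** *Let $G$ be bipartite with sides $A$ and $B$ of sizes $n$ and $m\ge n$. If $n=1$, then $x$ is optimal. If $n\ge2$, then*

$$\theta(x)\ge\frac{m}{n(m-1)}\,\theta(x^*). \tag{8}$$

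*Proof.* For an edge with $i\in A$ and $j\in B$, use $\min\{u_i,u_j\}\le\frac1m u_i+(1-\frac1m)u_j$. Degrees are at most $m$ in $A$ and at most $n$ in $B$, so equation 5 gives

$$\theta(x^*)-\theta(x)\le\Big(n-\frac nm-1\Big)\sum_{j\in B}u_j.$$

For $n=1$ the coefficient is negative, so $x$ is optimal. For $n\ge2$ it is non-negative, and proposition 2 yields $\theta(x^*)\le(n-\frac nm)\,\theta(x)$. □

Equation 8 implies both cases of [1, Proposition 6], because $n-\frac nm<n$ and

$$\frac{n+m-2}2-\Big(n-\frac nm\Big)=(m-n)\Big(\frac12-\frac1m\Big)\ge0.$$

The improvement is strict whenever $m>n\ge2$.

**Example 1.** On a 3-6 bipartite MRF the guarantee rises from $1/3$ to $2/5$.

#### 4.2.2 Two-dimensional grids

**Proposition 6.** *If $G$ is the $n\times n$ grid with $n\ge2$, then*

$$\theta(x)\ge\frac n{3n-4}\,\theta(x^*). \tag{9}$$

*Proof.* Each row is a path on $n$ vertices. If it contains $k\ge1$ vertices of $S$, it contains at most $k-1\le(1-\frac1n)k$ edges of $E(S)$. The same holds for columns. Summing over rows and columns shows that proposition 3 applies with $\rho=2(1-\frac1n)$. □

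This is [1, Proposition 7], without the restriction to even $n$.

#### 4.2.3 Variable-disjoint cycles

**Proposition 7.** *Suppose that $G$ has at most $d$ cycles, where $d\ge1$, that no two of them share a variable, and that each has length at least $l$. Then*

$$\theta(x)\ge\Big(1+\frac{2(d-1)}{dl}\Big)^{-1}\theta(x^*)\ge\Big(1-\frac{2(d-1)}{dl}\Big)\theta(x^*). \tag{10}$$

*Proof.* Suppose that the subgraph induced by $S$ has $k$ cycles. If $k=0$, then $|E(S)|\le|S|$. Otherwise $|S|\ge kl$, and deleting one edge from each cycle leaves a forest. Hence

$$|E(S)|\le|S|+k-1\le\Big(1+\frac{k-1}{kl}\Big)|S|.$$

Since $k\le d$, proposition 3 applies with $\rho=1+\frac{d-1}{dl}$. The second inequality in equation 10 follows from $(1+\delta)^{-1}\ge1-\delta$ for $\delta\ge0$. □

The last expression in equation 10 is the bound of [1, Proposition 8]. For $l\ge20$ the quality is at least $10/11$, which exceeds $90\%$.

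**Example 2.** For two variable-disjoint cycles of length 4 the guarantee rises from $3/4$ to $4/5$.

### 4.3 Exact bounds for arbitrary MRF structures

For a general graph, Vinyals et al., following [3], obtain a bound from a linear fractional program with one constraint per SLT set. That program can have exponential size. We show that equations 5 and 6 already determine the worst case for fixed points.

Let $\kappa(G)$ be the maximum of $F(u)$ over non-negative numbers $u_i$, $a_i$ ($i\in V$) and $a_{ij}$ ($ij\in E$) subject to

$$\sum_{i\in V}a_i+\sum_{ij\in E}a_{ij}=1,\qquad u_i\le w_i:=a_i+\sum_{j\in N(i)}a_{ij}. \tag{11}$$

Replacing each minimum in $F$ by a variable $z_{ij}\le u_i,u_j$ makes this a linear program of size $O(|V|+|E|)$.

**Proposition 8.** *Every fixed-point assignment of an MRF on $G$ satisfies $\theta(x^*)\le(1+\kappa(G))\,\theta(x)$. No smaller constant is valid, even for binary MRFs with a unique MAP assignment.*

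*Proof.* If $\theta(x)=0$, equations 6 and 5 give $u=0$ and $\theta(x^*)=0$. Otherwise, divide the gaps $u_i$ and the values of the potentials at $x$ by $\theta(x)$. By equation 6 the result satisfies equation 11, and equation 5 gives the bound.

Conversely, take an optimal solution of the program. Choose $r_i\in[0,1]$ with $u_i=r_iw_i$, and choose $\varepsilon_i>0$. For $s,t\in\{0,1\}$ define

$$\theta_i(s)=a_i(1-r_is)+\varepsilon_i(1-s),\qquad\theta_{ij}(s,t)=a_{ij}(1-r_is-r_jt)+\min\{u_i,u_j\}\,st.$$

Non-negativity needs checking only for $\theta_{ij}(1,1)$. If, say, $u_i\le u_j$, then $u_i\ge r_ia_{ij}$ shows that this entry is at least $a_{ij}(1-r_j)\ge0$.

The messages $\mu_{ij}(t)=-a_{ij}r_jt$ give the beliefs $b_i(s)=a_i+\varepsilon_i-(u_i+\varepsilon_i)s$. The bracket in equation 1 becomes

$$\mu_{ij}(t)+a_{ij}+a_i+\varepsilon_i-s\,\big(u_i+\varepsilon_i-t\min\{u_i,u_j\}\big).$$

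It is maximised at $s=0$ for both values of $t$. Thus the messages form a fixed point, whose assignment is $x=\mathbf 0$. Moreover,

$$\theta(\mathbf 0)=1+\sum_i\varepsilon_i,\qquad\theta(\mathbf 1)=1+F(u)=1+\kappa(G).$$

Two distinct assignments have equal value only when $\varepsilon$ lies on a certain hyperplane. Letting $\varepsilon\to0$ outside these finitely many hyperplanes keeps the MAP assignment unique and proves the claim. □

In particular, no choice of regions gives a better parameter-independent guarantee for fixed points. The worst case here ranges over all fixed points, whether or not a particular initialisation reaches them.

**Example 3.** Suppose that the edges can be weighted so that $w_i=2/|V|$ at every vertex, with all $a_i=0$. Then $u_i=2/|V|$ is feasible and gives $1+\kappa(G)\ge2|E|/|V|-1$. Such weights exist in the following cases:

- a complete graph, with equal weights on all edges;
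- a grid with even $n$, with equal weights on a perfect matching;
- $d$ cycles of length $l$ linked in a chain by $d-1$ edges, with equal weights on the cycle edges.

In each case $|E|/|V|$ is the value of $\rho$ used above. On the complete $n$-$m$ bipartite graph, $a_{ij}=1/(nm)$ and $u_i=1/m$ give $1+\kappa(G)\ge n-n/m$. Hence all four bounds in the last column of the table are tight on these graphs.

## 5 Conclusions

We derived the guarantees of [1] directly from the max-sum fixed-point equations. The error of a fixed point is controlled by its belief gaps, and the gaps are controlled by its value. One averaging inequality then handles bipartite graphs, and an edge count handles each of the other structures. The same two facts give the exact worst-case quality on any graph through a linear program of linear size.

## Footnotes

¹ Some condition on ties is necessary, even when the MAP assignment is unique. On a binary triangle with zero unary potentials, let $\theta_{ij}(s,t)$ be $1$ for $s\ne t$ and $0$ otherwise, except that $\theta_{12}(0,0)=1/2$. The unique MAP assignment is $(0,0,1)$. Zero messages form a fixed point with constant beliefs, so $(1,1,1)$ maximises every belief, yet it has value $0$. Our proofs do allow ties that are broken consistently, meaning that each pair $(x_i,x_j)$ maximises the edge belief $\phi_{ij}(s,t)+b_i(s)+b_j(t)$. Uniqueness is used only to establish this property, in proposition 1.
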